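# Probabilistic Semantics for Weighted Abduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted abduction prices an assumption by multiplying rule weights along a route to an observation, and charges a shared assumption the least of its prices. The Charniak–Shimony equivalence between cheapest proofs and MAP assignments covers only fixed costs. We extend it to weighted abduction over ground acyclic rules with one justification per atom, allowing partial models and arbitrary gates. We give two belief networks that follow the rule graph and serve every query. The first has real-valued nodes, and its posterior is proportional to $e^{-\text{cost}}$. The second is finite and has the rescaled weights as noisy-OR link probabilities. For small enough leaks, its marginal MAP is a cheapest proof. Summing out variables cannot in general be avoided: for some systems of constant treewidth, every finite network whose complete MAPs display a cheapest proof for each query has exponential width. Proof trees over ground Horn rules are covered at polynomial cost, even with cycles, provided no cycle has weight product below one.

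## 1 Introduction

An abductive reasoner explains its observations by deriving them from rules and assumptions. Usually many derivations are available, and a cost function chooses among them. We would like the costs to say something about probability, since otherwise it is hard to know when they are right.

Charniak and Shimony [4] supplied such a reading for acyclic systems in which each assumption has a fixed cost. They took costs to be negative log probabilities, and proved that a cheapest *complete* model is a maximum a-posteriori (MAP) assignment of a belief network on the same graph.

The scheme that motivated them, the weighted abduction of Hobbs and Stickel [10], lies outside their theorem. Its rules have the form

$$p_1^{w_1}\wedge\dots\wedge p_k^{w_k}\rightarrow q .$$

If $q$ would cost $x$ to assume, back-chaining offers $p_i$ at cost $w_ix$. An assumption offered at several costs is paid for once, at the lowest. Its cost therefore depends on the rest of the proof. Later work continued to record the lack of a probabilistic interpretation for this scheme [2, 13].

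We give one for ground rules. Section 2 defines a weighted DAG that includes both schemes, and reduces proof trees to it. Section 3 proves the extended equivalence, first for a network of deterministic gates with real-valued roots and then for a finite noisy-OR network with small leaks. Both networks have a constant number of nodes per atom, and both preserve treewidth up to a constant factor. Section 4 shows that this is impossible for finite networks under complete MAP. Section 5 discusses earlier proposals, and Section 6 gives an approximation scheme for bounded treewidth.

A *complete MAP* maximizes over all variables. A *marginal MAP* maximizes over designated variables and sums out the rest. The treewidth of a DAG always means that of its moral graph.

## 2 DAG Representation for Weighted Rule Systems

**Definition 1** *A* weighted DAG *is a directed acyclic graph on $n$ nodes, in which each node $v$ has a* price *$b_v\ge0$ and a finite set of* options. *An option $o$ of $v$ has:*

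1. *a* value, *which it gives to $v$;*
2. *a* body, *which is a set of parents of $v$, each parent $u$ in it having a required value and a* weight *$w(o,u)\ge0$;*
3. *a* fixed cost *$c(o)\ge0$ and a* rate *$a(o)\ge0$.*

*A* query *is a set of* observed *nodes, each with a required value.*

**Definition 2** *A* proof *$\pi$ of a query is a set of* used *nodes, with an option $o_v$ for each, such that:*

1. *every observed node is used and has its required value;*
2. *every node in the body of some $o_v$ is used and has the value that $o_v$ requires;*
3. *every used node is observed or is in the body of some $o_v$.*

*The* charge *$x_u$ of a used node is the least of the following numbers: $b_u$, if $u$ is observed, and $w(o_v,u)x_v$, for each used $v$ with $u$ in the body of $o_v$. The cost is*

$$C(\pi)=\sum_{v\text{ used}}\bigl(c(o_v)+a(o_v)\,x_v\bigr).$$

Charges are well defined because the graph is acyclic. Three special cases are of interest.

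- **Hobbs–Stickel systems.** Nodes are atoms, and the only value is "true". Each atom has an assumption option with empty body, $c=0$ and $a=1$. It also has one option with $c=a=0$ for each rule that concludes it. This is the ground case of Schüller's formalization [16].
- **Cost-based abduction with partial models.** All rates are zero, and $c$ gives the costs of assumptions and rules.
- **Complete models with arbitrary gates.** All rates are zero. A root has one option per value. A gate has one free option per row of its table, with all its parents in the body. Every node has a path to a single observed sink. This is the setting of Theorems 3, 4 and 6 of [4].

It will help to record which use of a node sets its charge.

**Definition 3** *An* account *$d$ is a proof together with a* payer *for each used node $u$. The payer is either $\star$, allowed only if $u$ is observed, or a used node $v$ with $u$ in the body of $o_v$. Put $y_u=b_u$ in the first case and $y_u=w(o_v,u)y_v$ in the second. The cost of the account is*

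$$C(d)=\sum_{v\text{ used}}\bigl(c(o_v)+a(o_v)\,y_v\bigr).$$

**Lemma 1** *The cost of a proof is the least cost of an account on that proof.*

Proof: Induction from the sinks gives $y_u\ge x_u$ for every choice of payers. If each payer attains the minimum that defines $x_u$, the same induction gives equality. Q.E.D.

Thus the cheapest proofs are exactly those that underlie cheapest accounts.

Definition 2 justifies each node once. The description of Hobbs–Stickel in [4] uses proof trees, in which two occurrences of an atom may be expanded differently. We cover that convention too.

**Definition 4** *Take ground weighted Horn rules, possibly cyclic. Each atom has a price, and each assumable atom $p$ has numbers $c_p,a_p\ge0$. A* tree proof *has one finite tree for each observed atom, in which every occurrence is either expanded by a rule or assumed. The charge of an occurrence is the price of its root times the weights on the path to it. Each atom $p$ that is assumed somewhere contributes $c_p+a_px$ to the cost, where $x$ is the least charge of an assumed occurrence of $p$.*

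**Theorem 1** *Suppose the weights around every cycle of the rules have product at least 1. Then there is a weighted DAG of polynomial size, independent of the query, with the following properties. Each of its proofs of a query on the original atoms unfolds to a tree proof of the same cost. Each tree proof is matched by one of its proofs of no greater cost.*

The proof is in Appendix A. Some condition on cycles is needed, since with the rule $p^{1/2}\to p$ there may be no cheapest proof.

## 3 Probabilistic Semantics for Weighted DAGs

Our networks have two finite roots for each node $v$.

- $S_v$ is either "unobserved" or a value. It has a uniform prior, and the query is entered by instantiating all the $S_v$.
- $D_v$ is either $U$ (unused) or a pair consisting of an option of $v$ and a payer, which is $\star$ or a child of $v$.

The *local conditions* at $v$ are these:

1. If $S_v$ is a value, then $v$ is used and its option has that value. If the payer of $v$ is $\star$, then $S_v$ is a value.
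2. If $v$ is used, each node in the body of its option is used and has the required value.
3. If a parent $u$ names $v$ as payer, then $v$ is used and $u$ is in the body of its option.

An assignment $d$ to the $D_v$ is an account for the query exactly when the local conditions hold everywhere. In particular, condition 3 of Definition 2 follows because each used node has a valid payer.

We say that $u$ *reports to* $v$ if $u$ names $v$ as payer and is in the body of $v$'s option. In an account, this relation divides the used nodes into trees, whose roots have payer $\star$.

Each $v$ also gets a Boolean check node $K_v$. The evidence $\mathcal E$ consists of the query together with the event that every $K_v$ is true.

The **lifetime network** is completed as follows.

1. The prior of $D_v$ is proportional to 1 on $U$, and to $e^{-c(o)}$ on each pair with option $o$.
2. Each $v$ has a further root $Z_v$, with density $e^{-z}$ on $[0,\infty)$.
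3. The gate $T_v$ is $\infty$ if $v$ is unused. If $v$ has option $o$, then, with division by zero giving $\infty$,
$$T_v=\min\Bigl(\frac{Z_v}{a(o)},\ \min_{u\text{ reports to }v}\frac{T_u}{w(o,u)}\Bigr).$$
4. The gate $K_v$ is true iff the local conditions hold at $v$ and, in case its payer is $\star$, $T_v\ge b_v$.

Intuitively, an assumption holds for a random length of time, and a conclusion lasts until one of the premises reporting to it fails. As in [4], the roots are independent and every other node is deterministic.

**Theorem 2** *Take any weighted DAG and any query that has a proof. In the lifetime network,*

$$P(D=d\mid\mathcal E)\ \propto\ e^{-C(d)}$$

*for accounts $d$, and all other assignments have posterior probability zero. The marginal MAP assignments to $D$ are exactly the cheapest accounts. So are the $D$-parts of the assignments to all roots that maximize the posterior density.*

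Proof: If $d$ is not an account, some $K_v$ is false. So fix an account $d$. For a used node $v$, the definition of $T_v$ shows that $T_v\ge y_v$ iff

$$Z_v\ge a(o_v)y_v\quad\text{and}\quad T_u\ge w(o_v,u)y_v=y_u\ \text{ for all $u$ reporting to $v$}.$$

This remains true when a rate or weight is zero. At a node with payer $\star$ we have $y_v=b_v$. Applying the equivalence throughout each tree, we find that all checks hold iff

$$Z_v\ge a(o_v)\,y_v\qquad\text{for every used }v. \tag{1}$$

The $Z_v$ are independent, so (1) has probability $\exp(-\sum_v a(o_v)y_v)$. The prior of $d$ is a constant times $\exp(-\sum_v c(o_v))$. Their product is a constant times $e^{-C(d)}$, which proves the first two claims.

The density of $Z$ is $\exp(-\sum_v z_v)$. Subject to (1), it is largest when (1) is tight and $z_v=0$ at unused nodes. Its value there is again $\exp(-\sum_v a(o_v)y_v)$, which proves the last claim. Q.E.D.

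For complete models, every proof has the same number of accounts, and they all have the same cost. Theorem 2 then gives exactly the posterior of [4].

The weights also have a reading in which all the added nodes are Boolean. Choose *scales* $\varphi_v$ satisfying

$$\varphi_v\ge\max(1,b_v),\qquad \varphi_u\ge w(o,u)\,\varphi_v$$

for every option $o$ of $v$ and every $u$ in its body. The least such scales are found in one pass from the sinks. If no weight exceeds 1, we may take all scales equal. Put

$$\Phi=1+\sum_v\max_{o\text{ of }v}\bigl(c(o)+a(o)\varphi_v\bigr),$$

with an empty maximum counted as zero. By induction $y_v\le\varphi_v$, so every account has $C(d)<\Phi$.

For $0<\delta\le1/\Phi$, the **noisy-OR network** is completed as follows. All leaks and links are independent.

1. Each $D_v$ has a uniform prior.
2. Each $v$ has a Boolean *fault* node $F_v$, which is false if $v$ is unused. If $v$ has option $o$, then $F_v$ is a noisy-OR with leak probability $\delta a(o)\varphi_v$. Its inputs are the $F_u$ with $u$ reporting to $v$, and their link probabilities are $w(o,u)\varphi_v/\varphi_u$.
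3. $K_v$ is false if a local condition fails at $v$. Otherwise it is true if $v$ is unused. In the remaining case its negation is a noisy-OR with leak probability $\delta c(o)$. If the payer is $\star$, this noisy-OR has the input $F_v$, with link probability $b_v/\varphi_v$.

Let $\gamma\in(0,1]$ be a lower bound on the nonzero differences between costs of accounts. One exists because there are finitely many accounts.

**Theorem 3** *Take any weighted DAG and any query that has a proof. In the noisy-OR network the posterior of $D$ is supported on accounts, where it is proportional to $1-f(d)$ for a function satisfying*

$$(1-\delta\Phi)\,\delta C(d)\ \le\ f(d)\ \le\ \delta C(d). \tag{2}$$

*If $\delta\le\gamma/\Phi^2$, a cheaper account always has a strictly higher posterior. In particular, every marginal MAP assignment to $D$ gives a cheapest proof.*

Proof: Fix an account $d$, and let $f(d)$ be the probability that some check is false. Since the prior is uniform, the posterior is proportional to $1-f(d)$.

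Some check is false iff some leak fires and every link on its route to a check is open. The leak at $K_v$ needs no links, and has probability $\delta c(o_v)$. The leak at $F_v$ has a single route, along the payers $v=v_0,v_1,\dots,v_j$, where $v_j$ has payer $\star$. This route is open with probability

$$\frac{b_{v_j}}{\varphi_{v_j}}\prod_{i=1}^{j}\frac{w(o_{v_i},v_{i-1})\,\varphi_{v_i}}{\varphi_{v_{i-1}}}=\frac{y_v}{\varphi_v}.$$

So this leak fires and reaches a check with probability $\delta a(o_v)y_v$. The union bound now gives $f(d)\le\delta C(d)<1$.

For the lower bound, consider for each leak the event that it fires, its route is open, and no other leak fires. These events are disjoint. The leak probabilities sum to at most $\delta\Phi$, so the last requirement has probability at least $1-\delta\Phi$. It is independent of the other two requirements. Summing over the leaks proves (2).

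Finally, suppose $\delta\le\gamma/\Phi^2$ and $C(d)<C(d')$. Since $C(d')<\Phi$,

$$f(d')>\delta C(d')-\delta^2\Phi^2\ge\delta\bigl(C(d')-\gamma\bigr)\ge\delta C(d)\ge f(d).$$

Lemma 1 gives the last claim. Q.E.D.

For rational data we may take $\gamma=1/Q$, where $Q$ is the product of the denominators of all listed prices, weights, fixed costs and rates. This works because each term of $C(d)$ uses each listed number at most once. The network's parameters then have polynomially many bits.

In both networks, a variable attached to $v$ depends only on variables attached to $v$ and its parents. Replacing each node in a tree decomposition by its attached variables therefore gives a decomposition of the network. If the DAG has treewidth $k$, the lifetime network has treewidth at most $5k+4$, and the noisy-OR network at most $4k+3$. When degrees and numbers of options are bounded, the noisy-OR network has $O(n)$ table entries in all.

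## 4 Evaluation of the Semantics

Each weight now has its own meaning. In the lifetime network, $w(o,u)$ is the factor by which the failure rate of $u$ carries over to the conclusion. A price is the length of time for which a fact was seen to hold, and the cost of a proof is its cumulative hazard.

In the noisy-OR network, when no weight exceeds 1 and the scales are equal, $w(o,u)$ is exactly the probability that a fault in a reporting premise spoils the conclusion. Nothing constrains the *sum* of a rule's weights.

Consider the example of [10], with rules $p_1^{.6}\wedge p_2^{.6}\to q_1$ and $p_2^{.6}\wedge p_3^{.6}\to q_2$, and both $q_i$ observed at price 10. Take all scales to be 10. Assuming the $q_i$ creates two leaks of probability $10\delta$, for a risk of about $20\delta$. Assuming the $p_i$ creates three such leaks, each transmitted with probability $.6$, for a risk of about $18\delta$. These are the two weighted costs.

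Our networks treat "unobserved" as information. Some such departure from [4] is forced. With the rule $p^1\to q$ and prices $b_p=10$, $b_q=1$, observing $p$ costs 10, while observing both atoms costs 1. If a further observation merely conjoined another event, the joint probability of the best explanation and the evidence could not rise.

Theorem 2 uses real-valued roots, and Theorem 3 sums out the fault nodes. One may ask for a small finite network under complete MAP instead, as in [4]. We show that there is none in general, even if it need not resemble the rule graph.

**Definition 5** *A finite belief network is a* complete-MAP semantics of ratio $\alpha$ *for a weighted DAG if:*

1. *queries are entered at distinct variables $S_v$ as above, and any further evidence is the same for all queries;*
2. *for each node $v$ there is a variable $X_v$, each of whose states names an option of $v$ or "unused";*
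3. *for every query that has a proof, the evidence has positive probability, and in every complete MAP the $X_v$ name a proof of cost at most $\alpha$ times the minimum.*

*Its* width *is the least $R$ such that its moral graph has a tree decomposition with at most $R$ joint states in each bag.*

**Theorem 4** *There is a constant $\kappa>0$ such that, for infinitely many $n$, some acyclic Hobbs–Stickel system on $n$ atoms has these properties:*

1. *Its treewidth is at most 8, and its degrees and numbers of options are bounded. Its weights are $O(n)$-bit rationals in $\{0\}\cup[1/3,3]$.*
2. *Every complete-MAP semantics of ratio at most $1+2^{-n}$ for it has width at least $2^{\kappa n}$.*

The proof, in Appendix B, uses no complexity assumption. On these systems, a complete-MAP semantics with bounded domains needs treewidth $\Omega(n)$. The noisy-OR network has bounded domains and treewidth at most 35.

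Our results have limits. They do not treat unification of variables. The choice of payers is part of the explanation. The leak parameter $\delta$ in Theorem 3 may have to be exponentially small, and that network may break ties between cheapest proofs.

## 5 Earlier Semantics for Hobbs–Stickel

The closest work is that of Charniak and Shimony [4, 5], whose journal version also treats negation and the computation of MAPs by abduction. Their costs are fixed, as are the hypothesis probabilities in Poole's probabilistic Horn abduction [15]. With fixed costs, the passage to partial models amounts to using odds as priors. The substance of our extension lies in the weights.

Appelt [1] interprets weights by model preference. Two objections raised in [4] are that this handles only weights summing to less than one, and that it does not determine the individual weights of a rule. Neither objection applies to Section 3.

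Blythe et al. [2] implement weighted abduction in Markov logic, as a step toward a probabilistic semantics. Ovchinnikova, Gordon and Hobbs [13] propose a probabilistic framework designed to retain its advantages. Gordon [9] replaces the weights by probabilities of "etcetera" literals. To our knowledge, none of these proves an equivalence with the Hobbs–Stickel cost function itself.

One can unfold the rules until every occurrence has a fixed charge, as in integer programming solvers [12], but the unfolding can be exponentially large. One can also encode cost evaluation in a general arithmetic circuit. That gives a polynomial-size network, but it neither interprets the weights nor bounds the treewidth.

Several of our tools are borrowed. Payers resemble the directed factoring edges of [12, 16]. Competing exponential lifetimes are classical, and both noisy-OR gates and arguments from small probabilities appear in [14]. The balanced product in Appendix B resembles de Campos's partition gadget for marginal MAP [6]. The exchange argument there is of the kind used for branching programs [17].

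## 6 Implementation

We report no experiments, but the semantics has an algorithmic consequence. Complete MAP suffices once the charges are rounded.

**Theorem 5** *Suppose a weighted DAG has treewidth $k$, and its nonzero weights and prices lie in $[1/\Lambda,\Lambda]$, where $\Lambda\ge2$. For $0<\varepsilon\le1$ it has a complete-MAP semantics of ratio $1+\varepsilon$ and treewidth at most $4k+3$. Apart from the $S_v$ and $D_v$, each variable has $O(n^2\varepsilon^{-1}\log\Lambda)$ states. For rational data and fixed $k$, the cheapest proof problem has a fully polynomial approximation scheme.*

Proof: Put $\lambda=1+\varepsilon/(2n)$, and round each nonzero weight and price up to an integer power of $\lambda$. Each $y_v$ is a product of at most $n$ such numbers, and $\lambda^n\le e^{\varepsilon/2}\le1+\varepsilon$. The rounded cost $C'$ therefore satisfies

$$C(d)\le C'(d)\le(1+\varepsilon)C(d).$$

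Every rounded $y_v$ lies in $\{0\}\cup\{\lambda^j:|j|\le n\lceil\log_\lambda\Lambda\rceil\}$, a set of the stated size.

Give $D_v$ its prior from the lifetime network, and add a root $Y_v$ that is uniform on this set. Make $K_v$ false in any of the following cases, using the rounded data:

- a local condition fails at $v$;
- the payer of $v$ is $\star$ and $Y_v\ne b_v$;
- some $u$ reporting to $v$ has $Y_u\ne w(o_v,u)Y_v$.

Otherwise, $K_v$ is true with probability $e^{-a(o_v)Y_v}$, or with probability 1 if $v$ is unused.

A complete assignment of positive posterior probability consists of an account $d$, its rounded charges, and arbitrary $Y_v$ at unused nodes. Its probability is proportional to $e^{-C'(d)}$. Lemma 1 gives the ratio, and the treewidth bound follows as in Section 3.

For fixed $k$, a tree decomposition can be found in linear time [3]. Variable elimination [7] then minimizes the sum of the rational local costs in time polynomial in the input size and $1/\varepsilon$. Q.E.D.

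At fixed treewidth the resulting width is polynomial in $1/\varepsilon$. Taking $\varepsilon=2^{-n}$ in Theorem 4 shows that a positive power of $1/\varepsilon$ is necessary. It also shows that the exponent in Theorem 4 is optimal up to a constant factor. Exact optimization remains NP-hard at bounded treewidth, as we note at the end of Appendix B.

## 7 Conclusion

The equivalence between cheapest proofs and MAP assignments extends from fixed costs to ground, acyclic weighted abduction, on networks that follow the rule graph. The weights may be read as hazard ratios or as rescaled noisy-OR link probabilities. A finite network that must answer every query exactly by complete MAP can need exponential width, whereas summing out one Boolean variable per atom removes the obstacle. A comparable semantics for rules with variables remains to be found.

## A Proof: Tree Proofs and Cycles

We prove Theorem 1. Let the Horn system have $n$ atoms, and put $h=n^2+n$.

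**Construction.** The only value is "true". Fixed costs and rates are zero unless stated.

- For each assumable atom $p$ there is a node $p^*$. Its one option has empty body, fixed cost $c_p$ and rate $a_p$.
- For each atom $p$, level $0\le\ell\le h$ and slot $0\le j\le n$, there is a node $(p,\ell,j)$. If $p$ is assumable, this node has an option with body $\{p^*\}$ and weight 1.
- For $\ell<h$, the node $(p,\ell,j)$ also has an option for each rule $p_1^{w_1}\wedge\dots\wedge p_k^{w_k}\to p$. Its body consists of $k$ new *connector* nodes, with weights $w_1,\dots,w_k$. The $i$th connector has one option for each slot $j'$, with body $\{(p_i,\ell+1,j')\}$ and weight 1.

An observation of $p$ is entered at $(p,0,0)$, which has the price of $p$. The graph is acyclic and has polynomial size.

**From the DAG to trees.** Unfold a proof from each observed node, suppressing the connectors. The assumed occurrences of $p$ correspond to the paths in the proof from an observed node to $p^*$. By induction, the charge of a node is the minimum over such paths to it of the price times the weights. The two costs are therefore equal.

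**From trees to the DAG.** Take a tree proof, and let $A$ be its set of assumed atoms. For each $p\in A$, mark one assumed occurrence of least charge. The *skeleton* is the union of the paths from the roots to the marked leaves.

Suppose two skeleton occurrences of the same atom lie one above the other and have the same marked leaves below them. Replace the subtree at the upper occurrence by the subtree at the lower one. The deleted path is a closed walk in the rules, so its weight product is at least 1. Hence no marked leaf is lost, and no marked charge increases. Repeat this until no such pair remains. The process ends because the trees shrink.

Along a skeleton path, the sets of marked leaves below the occurrences form a chain of at most $n$ distinct nonempty sets. Each set now belongs to at most $n$ occurrences on the path. So the skeleton has depth less than $n^2$. It also has at most $n$ occurrences at each depth.

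Every atom in the tree proof follows from $A$ by at most $n$ rounds of forward chaining. Give each atom so derivable a *default* justification. This is assumption if the atom is in $A$, and otherwise a rule whose body atoms are derived in earlier rounds.

Place the roots at level 0 in slot 0. At each depth $\ell\ge1$, place the skeleton occurrences at level $\ell$ in distinct slots from $1,\dots,n$. A skeleton occurrence keeps its justification. Its connectors select the slots of its skeleton children, and slot 0 for its other children. Roots outside the skeleton, and slot-0 nodes at positive levels, use their default justifications with all children in slot 0. Level $h$ is never exceeded.

Keep the nodes reachable from the observations. They form a proof that uses $p^*$ only for $p\in A$, and the charge of $p^*$ is at most that of its marked leaf. Its cost is at most that of the original tree proof. Q.E.D.

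## B Proof: Width of Complete MAP

We prove Theorem 4. We use the following standard fact [11]. There is a constant $\beta>0$ such that, for infinitely many $m$, some 3-regular graph $H$ on $\{1,\dots,m\}$ has at least $\beta|I|$ edges leaving each vertex set $I$ with $|I|\le m/2$.

**The weights.** Put $\eta=4^{-m}$ and $g_i=1+2^i\eta$ for $1\le i\le m$. Then

$$0\le 2^i\eta-\ln g_i\le 4^i\eta^2/2,$$

and these errors sum to at most $2\eta/3$. Distinct subsets of $\{2,4,\dots,2^m\}$ have sums differing by at least 2. So if $\rho$ is the ratio of the products of the $g_i$ over two distinct subsets, then $|\ln\rho|\ge\eta$, and

$$\rho+1/\rho=2\cosh(\ln\rho)\ge2+\eta^2. \tag{3}$$

**The rules.** There are $L=5m/2$ *stages*: first one for each edge of $H$, then one for each vertex. The stage $j$ of an edge $\{i,i'\}$ has multiplier $\mu_j=g_ig_{i'}$. The stage $j$ of a vertex $i$ has $\mu_j=1/g_i$. The rules of stage $j$ are

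$$\begin{array}{lll}
\text{take:}& A_{j+1}^{\mu_j}\wedge t_j^0\to A_j, & B_{j+1}^{1/\mu_j}\wedge f_j^0\to B_j,\\[2pt]
\text{skip:}& A_{j+1}^{1}\wedge f_j^0\to A_j, & B_{j+1}^{1}\wedge t_j^0\to B_j.
\end{array}$$

Superscripts are weights. At an edge stage, we add $r_j^3\wedge s_j^0$ to the body of the take rule for $A_j$, and we add the rule

$$r_j^0\wedge s_j^1\to q_j .$$

The atoms $A_1$ and $B_1$ have price 1, and all others have price 3.

There are $n=29m/2+2$ atoms. The atoms mentioned in each stage form a bag of size at most 9, and these bags form a path decomposition of the moral graph. The rest of property 1 is immediate.

**The cheapest proofs.** For a matching $M$ of $H$, observe $A_1$, $B_1$, all the $t_j$ and $f_j$, and the $q_j$ of the edges in $M$. Write $V(M)$ for the set of endpoints of $M$. Consider any proof of cost less than 3.

- The atoms $t_j$ and $f_j$ must be assumed. Each is charged 3 unless it occurs in a used rule. Hence both $A_j$ and $B_j$ are expanded, and they both take or both skip.
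- At the stage of an edge in $M$, the atom $q_j$ has charge 3, so it must be expanded. Then $s_j$ is charged 3 unless $A_j$ takes. So the stage is taken.
- At any other edge stage, $q_j$ is unused. The charge of $A_j$ is at least 1, because all earlier multipliers are at least 1. Taking the stage would charge $r_j$ at least 3. So the stage is skipped.

Let $I$ be the set of vertices whose stages are taken. The only assumptions with nonzero charge are $A_{L+1}$ and $B_{L+1}$. The cost is $\rho+1/\rho$, where

$$\rho=\prod_{i\in V(M)}g_i\Big/\prod_{i\in I}g_i .$$

The choice $I=V(M)$ gives a proof of cost 2. By (3), every other proof costs at least $2+\eta^2$, which exceeds $2(1+2^{-n})$. Therefore, in any semantics of the stated ratio:

> (∗) In every complete MAP for $M$, the variable for the $A$-atom of vertex $i$ names "take" iff $i\in V(M)$.

Call this variable the *output* of $i$.

**A cut in the network.** Take any tree decomposition of the network's moral graph. By duplicating bags, arrange that the tree has degree at most 3, and that each vertex $i$ of $H$ has its own leaf containing its output. Assign each conditional table, and each indicator factor for the evidence, to a bag containing its variables.

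Some tree edge has at least $m/3$ of these leaves on each side. Otherwise, orient every edge toward its heavier side. At a sink of this orientation there are at most three branches, each with fewer than $m/3$ of the leaves. The sink cannot itself be one of the leaves when $m\ge2$, so this is a contradiction. Let $\Sigma$ be the intersection of the two bags at such an edge.

The leaves split the vertices of $H$ into two sets, with at least $\beta m/3$ edges between them. For at least half of these edges, the evidence factor for $q_j$ lies on the same side of the tree. Call that side the left. Each edge of $H$ meets at most four others, so these edges contain a matching $M_0$ with

$$|M_0|\ge\beta m/30 .$$

Each edge of $M_0$ has an endpoint whose output lies in a bag on the right.

For $M\subseteq M_0$, the probability of a complete assignment together with the evidence factors as

$$\Psi_M(x_{\rm left},x_\Sigma)\ \Psi(x_{\rm right},x_\Sigma),$$

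where $\Psi$ does not depend on $M$. Choose one complete MAP for each $M\subseteq M_0$.

Suppose the MAPs $x$ and $x'$ chosen for $M\ne M'$ agree on $\Sigma$. Both have positive probability, so $x_{\rm right}$ and $x'_{\rm right}$ both maximize $\Psi(\cdot,x_\Sigma)$. Hence $(x_{\rm left},x_\Sigma,x'_{\rm right})$ is also a complete MAP for $M$.

Take an edge belonging to exactly one of $M$ and $M'$, and let $i$ be its endpoint on the right. Since $M_0$ is a matching, $i$ belongs to exactly one of $V(M)$ and $V(M')$. But the new assignment agrees with $x'$ on the output of $i$, which contradicts (∗).

The $2^{|M_0|}$ chosen MAPs therefore differ pairwise on $\Sigma$. Some bag has at least $2^{\beta m/30}$ joint states, and $m=\Theta(n)$. Q.E.D.

The same two chains give the NP-hardness mentioned in Section 6. The Subset Product problem asks whether some subset of given positive integers has product $N$, and it is NP-complete [8]. Use one stage for each integer, with that integer as multiplier, and omit the atoms $q_j,r_j,s_j$. Give $A_1$ price $1/N$ and $B_1$ price $N$. As above, a proof of cost less than 3 costs $\rho+1/\rho$, where $\rho$ is the chosen product divided by $N$. So a proof of cost at most 2 exists iff the answer is yes.
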